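\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pfa}{P_{\mathrm{FA}}}
\newcommand{\Pmd}{P_{\mathrm{MD}}}
\newcommand{\Min}{M_{\mathrm{in}}}
\newcommand{\Mout}{M_{\mathrm{out}}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}
\newcommand{\smmse}{\sigma_{\mathrm{MMSE}}}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Derivation of the Exact Error Probabilities of
Extremum-Based Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

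\begin{abstract}
We revisit the two-sensor detector of Weiss and Lancho, in which one sensor
reports where its block of samples peaks and the other thresholds its own
samples near that position. For their discrete-time white Gaussian model with
an integer delay, we obtain the exact misdetection probability by conditioning
on a single sample and multiplying the probabilities of independent events.
The argument covers every blocklength, threshold and admissible delay, and
needs no distributional facts about maxima or truncated samples. It also
corrects an index range in the published formula. We show that the formula as
printed is exact at zero delay, generally overstates the misdetection
probability at other delays, and equals the worst case over all admissible
delays.
\end{abstract}

\begin{IEEEkeywords}
Distributed detection, extremum encoding, concomitants of order statistics,
nonasymptotic analysis.
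\end{IEEEkeywords}

\section{Introduction}
A sensor with only a few bits to spend cannot describe its waveform, but it
can point to the moment at which the waveform was largest. A second sensor
that hears the same source should then see a large value at about the same
time. Hadar and Shayevitz~\cite{hadar} used the index of the maximum to
estimate a Gaussian correlation, and Weiss, Kochman and Wornell~\cite{wkw}
used it to estimate a time delay.

Weiss and Lancho~\cite{wl} turned this idea into a detector and computed its
false-alarm (FA) and misdetection (MD) probabilities. The first is immediate.
The second~\cite[Prop.~2]{wl} is their main result. Its proof writes the
decoder's process as a regression on the encoder's, conditions on the
location and the value of the maximum, averages Gaussian tail functions over
truncated and untruncated samples, and integrates against the density of the
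maximum. Weiss~\cite{weiss} later obtained an integral of the same form as an
upper bound in a continuous-time model, starting from the same decomposition.
We know of no other derivation.

This leads to the question we address: \emph{Can the MD probability be read
directly from the event that defines it?} In the model of~\cite{wl}, it can.
We never condition on a sample being the maximum. We fix only its value, after
which ``this sample is the maximum and the detector misses'' is an
intersection of independent events, one per time index. Fixing one observation
in this way is a classical device for concomitants of order
statistics~\cite{doy,yang}; our contribution is its application to this
detector.

The statement in~\cite{wl} needs one correction. As printed, it does not
involve the true delay, and it is false in general when that delay is nonzero.
Proposition~\ref{prop:md} gives the exact expression for every admissible
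delay, and at zero delay it is the printed one. Section~\ref{sec:compare},
which that proof does not use, shows that the printed expression is the
worst-case MD probability.

\section{Problem Formulation}
We use the model of~\cite{wl}. The source $\rs[n]$ and the noises $\rz_1[n]$
and $\rz_2[n]$, $n\in\mathbb{Z}$, are three mutually independent sequences of
independent, identically distributed (iid) zero-mean Gaussian variables, with
positive variances $\sigma_{\rs}^2$, $\sigma_1^2$ and $\sigma_2^2$. The encoder
sees $\rx[n]$ and the decoder sees $\ry[n]$, where
\begin{align}
\cH_0&:\ \rx[n]=\rz_1[n],\quad \ry[n]=\rz_2[n],\\
\cH_1&:\ \begin{cases}
\rx[n]=\rs[n]+\rz_1[n],\\
\ry[n]=\rs[n-d]+\rz_2[n].
\end{cases}
\end{align}
The delay $d$ is a fixed, unknown element of
$\cD\triangleq\{-d_m,\ldots,d_m\}$, with $d_m\ge0$ an integer. The encoder has
access to the block of positions $\cB\triangleq\{0,\ldots,N-1\}$ and may send
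$k$ bits. An FA is a decision for $\cH_1$ under $\cH_0$, and an MD is a
decision for $\cH_0$ under $\cH_1$.

We write $\Phi$ for the standard Gaussian cumulative distribution function
(CDF), $Q\triangleq1-\Phi$, and $\Phi_2(\cdot,\cdot;\rho)$ for the standard
bivariate Gaussian CDF with correlation $\rho$.

\section{Main Results}
We recall the detector, place it in the setting of order statistics, and then
compute its two error probabilities.

\subsection{The Joint Compression and Detection Scheme}
With $N=2^k$ and a threshold $\tau$, the maximum-index-based detector
of~\cite{wl} has three steps.
\begin{enumerate}
\item \textbf{Encoder:} Send $\rj\triangleq\arg\max_{n\in\cB}\rx[n]$. Ties have
probability zero and are ignored below.
\item \textbf{Decoder:} Read $\ry[\rj+\ell]$ for all $\ell\in\cD$.
\item \textbf{Decision rule:} Declare $\cH_1$ if and only if
\begin{equation}\label{eq:rule}
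\max_{\ell\in\cD}\ry[\rj+\ell]\ge\tau.
\end{equation}
\end{enumerate}
All results below hold for any integer $N\ge1$ and any real $\tau$.

\subsection{Relation to Concomitants of Order Statistics}
When iid pairs are sorted by their first coordinates, the second coordinates
are called \emph{concomitants}. David, O'Connell and Yang~\cite{doy} found the
law of the rank of a concomitant by fixing one pair and letting the others
fall independently into quadrants; see also~\cite{yang}. Nagaraja and
David~\cite{nd} studied the largest concomitant of the top order statistics.

Here the pairs are $(\rx[n],\ry[n+d])$, which also appear in the
likelihood-ratio discussion of~\cite{wl}. The rule~\eqref{eq:rule} inspects the
concomitant of the maximum together with its neighbors in time. The region in
which each other pair must fall therefore depends on two things only: whether
it lies in the encoder's block, and whether it lies in the decoder's window.
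As in~\cite{wl}, we count the neighbors inside and outside the block
separately.

\subsection{Nonasymptotic Performance Analysis}

\subsubsection*{False-alarm probability}
We include this result of~\cite{wl}, with the same argument, for completeness.

\begin{proposition}[FA probability]
The rule~\eqref{eq:rule} has
\begin{equation}
\Pfa(\tau)=1-\Phi(\tau/\sigma_2)^{2d_m+1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Under $\cH_0$ the index $\rj$ is independent of the process $\ry$, so the
decoder reads $2d_m+1$ iid $\mathcal{N}(0,\sigma_2^2)$ samples.
\end{IEEEproof}

\subsubsection*{Misdetection probability}
We keep the parameters of~\cite{wl},
\begin{gather*}
\sigma_{\rx}^2\triangleq\sigma_{\rs}^2+\sigma_1^2,\quad
\beta\triangleq\sigma_{\rs}^2/\sigma_{\rx}^2,\quad
\smmse^2\triangleq\sigma_2^2+\beta\sigma_1^2,\\
\seff^2\triangleq\beta^2\sigma_{\rx}^2+\smmse^2=\sigma_{\rs}^2+\sigma_2^2,\quad
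\rho\triangleq\beta\sigma_{\rx}/\seff .
\end{gather*}

\begin{proposition}[MD probability]\label{prop:md}
For $0<u<1$, let
\begin{gather*}
p\triangleq\Phi\Big(\frac{\tau}{\seff}\Big),\qquad
G(u)\triangleq\Phi_2\Big(\Phi^{-1}(u),\frac{\tau}{\seff};\rho\Big),\\
g(u)\triangleq Q\Big(\frac{\beta\sigma_{\rx}\Phi^{-1}(u)-\tau}{\smmse}\Big).
\end{gather*}
For $j\in\cB$ and $d\in\cD$, let
\begin{align}
\Min(j,d)&\triangleq\min(d_m+d,\,j)\nonumber\\
&\quad+\min(d_m-d,\,N-1-j),\label{eq:min}\\
\Mout(j,d)&\triangleq2d_m-\Min(j,d).\label{eq:mout}
\end{align}
Then the MD probability of the rule~\eqref{eq:rule} at delay $d$ is
\begin{multline}\label{eq:md}
\Pmd(\tau;d)=\sum_{j=0}^{N-1}\int_0^1 g(u)\,G(u)^{\Min(j,d)}\\
\times p^{\Mout(j,d)}\,u^{N-1-\Min(j,d)}\,\mathrm{d}u .
\end{multline}
\end{proposition}

\begin{IEEEproof}
Put $\rv[n]\triangleq\Phi(\rx[n]/\sigma_{\rx})$, which is uniform on $(0,1)$,
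and $\rw[n]\triangleq\ry[n+d]$. The pairs $(\rv[n],\rw[n])$ are iid, being the
same function of the disjoint triples $(\rs[n],\rz_1[n],\rz_2[n+d])$. The
zero-mean Gaussian pair $(\rx[n],\rw[n])$ has variances $\sigma_{\rx}^2,\seff^2$
and correlation $\rho$, so $\rw[n]$ given $\rx[n]$ is
$\mathcal{N}(\beta\rx[n],\smmse^2)$. Thus
\begin{equation}\label{eq:pair}
\begin{aligned}
p&=\PP(\rw[n]<\tau),\\
G(u)&=\PP(\rv[n]<u,\ \rw[n]<\tau),\\
g(u)&=\PP(\rw[n]<\tau\mid\rv[n]=u).
\end{aligned}
\end{equation}

Fix $j\in\cB$. The encoder sends $j$ and the decoder misses exactly when
$\rv[n]<\rv[j]$ for all $n\in\cB\setminus\{j\}$ and $\rw[n]<\tau$ for all $n$ in
the window
\[
\cW\triangleq\{j-(d_m+d),\ldots,j+(d_m-d)\}.
\]
This window contains $j$, and \eqref{eq:min} counts its other positions in
$\cB$, to the left and to the right of $j$. Now condition on $\rv[j]=u$. Since
$j$ is a fixed index, the pairs remain independent, and each requirement
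concerns one pair:
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Position $n$ & Requirement & Probability & Number\\
\hline
$j$ & $\rw[n]<\tau$ & $g(u)$ & $1$\\
$(\cB\cap\cW)\setminus\{j\}$ & $\rv[n]<u,\ \rw[n]<\tau$ & $G(u)$ & $\Min$\\
$\cW\setminus\cB$ & $\rw[n]<\tau$ & $p$ & $\Mout$\\
$\cB\setminus\cW$ & $\rv[n]<u$ & $u$ & $N-1-\Min$\\
\hline
\end{tabular}
\end{center}
Multiplying these probabilities, integrating over $u\in(0,1)$ and summing over
$j$ gives~\eqref{eq:md}.
\end{IEEEproof}

Gaussianity served only to evaluate the three probabilities
in~\eqref{eq:pair}. With~\eqref{eq:pair} as the definition of $p$, $G$ and $g$,
the same proof gives~\eqref{eq:md} whenever the pairs $(\rx[n],\ry[n+d])$ are
iid and $\rx[n]$ has a continuous CDF $F$: take $\rv[n]=F(\rx[n])$. In
particular, Proposition~\ref{prop:md} remains valid when some of the three
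variances vanish, as long as $\sigma_{\rx},\smmse>0$, which its statement
requires.

\section{Comparison with the Published Expression}\label{sec:compare}
The expression in~\cite[Prop.~2]{wl} is, in our notation,
\begin{equation}\label{eq:printed}
\int_0^1\! u^{N-1}\sum_{j=0}^{N-1}g(u)
\Big[\frac{G(u)}{u}\Big]^{\Min(j,0)}p^{\Mout(j,0)}\,\mathrm{d}u,
\end{equation}
after canceling a factor $N$ against $1/N$. This is~\eqref{eq:md} at $d=0$,
term by term. The delay disappears in~\cite{wl} because the offsets $\ell-d$,
for $\ell\in\cD\setminus\{d\}$, are taken to range over $\cD\setminus\{0\}$.
Their actual range is $(\cD-d)\setminus\{0\}$.

A small example shows the difference without using~\eqref{eq:md}. Take $N=2$,
$d_m=1$, $\tau=0$ and $\rho=1/\sqrt2$. If the window covers both block
positions and one outside position, then by symmetry the corresponding index
$j$ contributes $\frac12\cdot\frac18=\frac1{16}$ to the MD probability. For
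$d=0$ both indices are of this kind, and the total is $\frac18$. For $d=1$ only
$j=1$ is. The index $j=0$ has window $\{-2,-1,0\}$ and contributes
\[
\tfrac14\,\PP(\rx[1]-\rx[0]<0,\ \rw[0]<0)
=\tfrac14\,\Phi_2\big(0,0;-\tfrac12\big)=\tfrac1{24},
\]
by Sheppard's formula $\Phi_2(0,0;c)=\frac14+\frac{1}{2\pi}\arcsin c$. The
total is $\frac5{48}$, whereas~\eqref{eq:printed} gives $\frac18$.

The printed expression nevertheless has an exact meaning for a detector that
does not know the delay.

\begin{proposition}[Worst-case delay]\label{prop:worst}
In the Gaussian model with positive variances, for every $d\in\cD$,
\begin{equation}\label{eq:gap}
0\le\Pmd(\tau;0)-\Pmd(\tau;d)\le\frac{d^2}{N(N+1)}.
\end{equation}
The first inequality is strict if and only if $d\ne0$ and $d_m-|d|<N-1$. In
particular, \eqref{eq:printed} equals $\max_{d\in\cD}\Pmd(\tau;d)$.
\end{proposition}

\begin{IEEEproof}
For $0<u<1$, put $r\triangleq G(u)/(pu)$ and
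$S_d\triangleq\sum_{j\in\cB}r^{\Min(j,d)}$, so that~\eqref{eq:md} reads
\begin{equation}\label{eq:S}
\Pmd(\tau;d)=\int_0^1 g(u)\,u^{N-1}p^{2d_m}S_d\,\mathrm{d}u .
\end{equation}
By~\eqref{eq:pair}, $G(u)/u$ and $p$ are the averages of the strictly
decreasing function $g$ over $(0,u)$ and $(0,1)$, so $r>1$. Replacing $j$ by
$N-1-j$ gives $S_{-d}=S_d$, so we may assume $d\ge1$.

Let $0\le e<d$. By~\eqref{eq:min}, $\Min(j+1,e+1)=\Min(j,e)$ for
$0\le j\le N-2$. Hence all but two terms cancel in
\[
S_e-S_{e+1}=r^a-r^b,
\]
where $a\triangleq\min(d_m+e,N-1)$ and $b\triangleq\min(d_m-e-1,N-1)$. We have
$0\le a-b\le2e+1$, with $a>b$ exactly when $d_m-e-1<N-1$. Summing over $e$ and
using~\eqref{eq:S}, where $g>0$, proves the first inequality and the condition
for strictness.

For the second, $G(u)\le\min(u,p)$ gives $r\le1/p$ and $1/r\ge u$. As
$a\le2d_m$,
\[
p^{2d_m}(r^a-r^b)\le1-u^{a-b}\le(2e+1)(1-u).
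\]
The sum of the right side over $0\le e<d$ is $d^2(1-u)$. Substitute
in~\eqref{eq:S}, and use $g\le1$ and
$\int_0^1u^{N-1}(1-u)\,\mathrm{d}u=1/(N(N+1))$.
\end{IEEEproof}

The simulations in~\cite{wl} use $d=32$ with $N=2^8$ and $N=2^{12}$. There the
gap in~\eqref{eq:gap} is below $0.016$ and $6.2\times10^{-5}$, respectively,
which is consistent with the close agreement reported in that paper.

\section{Concluding Remarks}
Once the value of one encoder sample is fixed, the event that it is reported
and the detector misses factors over time. This gives the exact MD probability
in the model of~\cite{wl} at every admissible delay. The law of the maximum,
its independence from its location, the truncated laws of the other samples
and the auxiliary Gaussian averages all drop out of the derivation. The
published expression is the zero-delay case, which is also the worst case. The
argument relies on independence of the aligned pairs across time, and we make
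no claim for colored signals or for the continuous-time model
of~\cite{weiss}.

\end{document}
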